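# A Noiseless Route to Mean-Field Distributional Control of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be steered towards a reward that depends on its whole output distribution. Howard and Nüsken (2026) proved that a weighted McKean–Vlasov process does this exactly: its weighted law is the self-consistent exponential tilt of the base model. Their proof derives one evolution equation for the sampler and another for the target density, and then reconciles the two. In this work, we remove the second derivation. The target is itself the weighted law of the sampler with the noise switched off, so one Itô calculation describes both curves. What remains is a divergence that integrates to zero. The argument uses the hypotheses of the original proof and allows any noise schedule. We also replace the compactness proof of the accompanying particle limit by a pathwise Grönwall estimate.

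## 1 Introduction

**Steering by Reweighting.** Adding a reward gradient to a generative diffusion moves its samples towards high reward, but does not generally produce the exponentially tilted distribution. For rewards defined on single samples, weights accumulated along the trajectories remove the discrepancy (Skreta et al., 2025; Sabour et al., 2025). The principle goes back to Jarzynski (1997) and Neal (2001).

**Distributional Rewards.** When the reward is a functional of the output law, the tilting potential depends on the measure that it defines. The main theorem of Howard and Nüsken (2026, Theorem 3.2), hereafter HN, states that a weighted mean-field process follows this implicit target. Their Theorem 3.4 shows that finite particle systems converge to it.

**Existing Proofs.** HN first obtain a Feynman–Kac equation for the weighted law. In a separate proposition, they differentiate the target density and its normalising constant. They then expand the adjoint generator, cancel the terms containing the score and the divergence of the velocity, and identify two centring constants. The pointwise proof of Sabour et al. (2025) organises the algebra more economically, but it also treats the sampler and the target by separate calculations.

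**Contributions.** We treat the target as a weighted process in its own right.

- We prove the main theorem of HN by applying one calculation twice, with and without noise. We never differentiate a density in time, form an adjoint, or take the divergence of the velocity. The complete proof is in Appendix B.1.
- We read off the implicit equation of HN for the weight dynamics from the same representation.
- We prove their particle limit without tightness or martingale estimates, uniformly over bounded Lipschitz test functions.

An independent supplement shows that the uniqueness hypothesis can be relaxed for smooth coefficients of linear growth.

## 2 Background: Weighted Dynamics for Distributional Rewards

We write $m(\phi)=\int\phi\,\mathrm dm$ and $\operatorname{Cov}_m(f,\phi)=m(f\phi)-m(f)m(\phi)$. The *weighted law* of a process $X$ with log-weight $A$ is the curve of probability measures

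$$
\phi\longmapsto \frac{\mathbb E[e^{A_t}\phi(X_t)]}{\mathbb E[e^{A_t}]},\qquad t\in[0,1].
$$

**Base Model.** A flow model consists of a velocity $b_t$ and densities $p_t$ on $\mathbb R^d$ such that

$$
\mathrm dY_t=b_t(Y_t)\,\mathrm dt,\qquad Y_t\sim p_t. \tag{1}
$$

This is the base model of HN with zero noise. Let $s_t=\nabla\log p_t$, and fix a noise schedule $\varepsilon_t\ge0$ for the sampler.

**Tilted Targets.** Let $\mathcal R_t$ be reward functionals on $\mathcal P(\mathbb R^d)$ with $\mathcal R_0=0$. Denote their first variations by $\Psi_t(x,m)$, with $\Psi_0=0$. The target curve satisfies

$$
\mu_t^*(\mathrm dx)\propto e^{r_t(x)}p_t(x)\,\mathrm dx,\qquad r_t(x):=\Psi_t(x,\mu_t^*). \tag{2}
$$

This is the optimality condition for maximising $\mathcal R_t(m)-\mathrm{KL}(m\|p_t)$. As in HN, we take (2) as the definition of the target.

**Weighted Dynamics.** For a curve of measures $m=(m_t)$, set

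$$
v_t^m=b_t+\varepsilon_t\big(s_t+\nabla\Psi_t(\cdot,m_t)\big),\qquad
g_t^m=b_t\cdot\nabla\Psi_t(\cdot,m_t)+\frac{\mathrm d}{\mathrm dt}\big[\Psi_t(\cdot,m_t)\big]. \tag{3}
$$

The sampler is

$$
\begin{aligned}
\mathrm dX_t&=v_t^\mu(X_t)\,\mathrm dt+\sqrt{2\varepsilon_t}\,\mathrm dB_t, & X_0&\sim p_0,\\
\mathrm dA_t&=g_t^\mu(X_t)\,\mathrm dt, & A_0&=0,
\end{aligned} \tag{4}
$$

where $\mu$ is the weighted law of $(X,A)$. The associated normalised Feynman–Kac equation is

$$
\frac{\mathrm d}{\mathrm dt}m_t(\phi)=m_t\big(v_t^m\cdot\nabla\phi+\varepsilon_t\Delta\phi\big)+\operatorname{Cov}_{m_t}(g_t^m,\phi),\qquad m_0=p_0, \tag{5}
$$

for $\phi\in C_c^\infty(\mathbb R^d)$. Solutions are weakly continuous on $[0,1]$. Differential identities are read in integrated form on compact subintervals of $(0,1)$, so the coefficients may be singular at the endpoints.

## 3 A Noiseless Route to the Tilted Target

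### 3.1 Idealised Dynamics

The structural hypothesis in the proof of HN is that (5) has only one solution. We keep it. Assumption B.1 records it together with the regularity and integrability that their calculations use implicitly.

**Theorem 3.1 (Weighted McKean–Vlasov Dynamics; HN, Theorem 3.2).** *Let $(X,A)$ solve (4), with weighted law $\mu$. Under Assumption B.1, $\mu_t=\mu_t^*$ for every $t\in[0,1]$.*

The idea is to give the noiseless path $Y$ the log-weight $r_t(Y_t)$. Its weighted law is $\mu^*$ by definition, and the chain rule shows that the log-weight grows at exactly the rate prescribed in (3). Hence $\mu^*$ solves (5) with $\varepsilon=0$. The terms proportional to $\varepsilon_t$ vanish at $\mu_t^*$, so it solves (5) for every schedule.

The rate in (3) involves the derivative of the unknown curve. The same representation expresses this derivative through the current measure alone. Let $\Phi_t(x,y,m)$ be the second variation of $\mathcal R_t$, and put $\tilde\Phi_t(x,y,m)=\Phi_t(x,y,m)-m(\Phi_t(x,\cdot,m))$.

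**Proposition 3.2 (Implicit Weight Equation; HN, Proposition 3.3).** *Under Assumption B.3, the function $u=\partial_tr_t$ satisfies, for $m=\mu_t^*$,*

$$
\begin{aligned}
u(x)=\partial_t\Psi_t(x,m)+\int\Big[&\tilde\Phi_t(x,y,m)\big(u(y)+b_t(y)\cdot\nabla\Psi_t(y,m)\big)\\
&+b_t(y)\cdot\nabla_y\tilde\Phi_t(x,y,m)\Big]\,m(\mathrm dy).
\end{aligned} \tag{6}
$$

**The Closed Form.** HN also consider (4) with the total derivative in (3) *defined* as the solution of (6) at the current measure, assumed unique. The coefficients are then functions $v_t(x,m)$ and $g_t(x,m)$ of a single measure. We call this the *closed form*. By Proposition 3.2 the two definitions agree along $\mu^*$, so Theorem 3.1 holds in the closed form with the same proof.

### 3.2 Finite-Particle Dynamics

In the closed form, the particle system is

$$
\begin{aligned}
\mathrm dX_t^i&=v_t(X_t^i,\hat\mu_t^N)\,\mathrm dt+\sqrt{2\varepsilon_t}\,\mathrm dB_t^i,\\
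\mathrm dA_t^i&=\big[g_t(X_t^i,\hat\mu_t^N)+\eta_t^i\big]\,\mathrm dt,
\end{aligned}
\qquad
\hat\mu_t^N=\sum_{i=1}^Nw_t^i\delta_{X_t^i},\quad w_t^i=\frac{e^{A_t^i}}{\sum_je^{A_t^j}}. \tag{7}
$$

Here $A_0^i=0$, the initial points $X_0^i\sim p_0$ and the Brownian motions are all independent, and $\eta_t^i$ is the numerical error in solving (6). Its total size is

$$
\delta_N=\mathbb E\int_0^1\sum_iw_t^i|\eta_t^i|\,\mathrm dt.
$$

Let $\pi$ be the common law of the input paths $\xi_t^i=X_0^i+\int_0^t\sqrt{2\varepsilon_\tau}\,\mathrm dB_\tau^i$, and let $\pi^N=\frac1N\sum_i\delta_{\xi^i}$. We write $d_{\mathrm{BL}}$ for the bounded Lipschitz distance (Appendix A.2).

**Theorem 3.3 (Particle Limit).** *Under Assumption B.4, there is a constant $C$, depending only on the constant $L$ of that assumption, such that*

$$
\mathbb E\sup_{t\in[0,1]}d_{\mathrm{BL}}(\hat\mu_t^N,\mu_t^*)\le C\big(\mathbb E\,d_{\mathrm{BL}}(\pi^N,\pi)+\delta_N\big)\longrightarrow0 .
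$$

Every $\phi\in C_b^2$ is bounded and Lipschitz, so this contains Theorem 3.4 of HN. The proof is in Appendix B.3.

### 3.3 The Uniqueness Hypothesis

HN phrase their Assumption D.3 as well-posedness of (4). Their proof uses it as uniqueness for (5), which is also the meaning given in their Assumption D.4. For smooth coefficients of linear growth, the distinction is harmless.

Call a curve $m$ *tame* if $(t,x)\mapsto\Psi_t(x,m_t)$ is $C^{1,2}$ on $[0,1]\times\mathbb R^d$ and its spatial gradient is bounded by $C(1+|x|)$.

**Proposition 3.4.** *Suppose that $\varepsilon$ is continuous on $[0,1]$, that $b\in C^{0,1}$ and $0<p\in C^{1,2}$ on $[0,1]\times\mathbb R^d$, and that $|b_t(x)|+|s_t(x)|\le C(1+|x|)$. With the coefficients (3), the following hold.*

*(a) If $\mu^*$ is tame, then (4) has a solution with weighted law $\mu^*$.*

*(b) If a solution of (4) has a tame weighted law $\mu$, then $\mu_t\propto e^{\Psi_t(\cdot,\mu_t)}p_t$ for every $t$.*

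In this setting, (a) shows that uniqueness for the stochastic system (4) is enough to conclude $\mu=\mu^*$. By (b), uniqueness for the static equation (2) is also enough. No other result depends on this proposition.

## 4 Discussion

**Limitations.** Our proof of Theorem 3.1 shares its first and last steps, Itô's formula and uniqueness, with the original. The saving lies in the analysis of the target between them. Like HN, we assume that the target potential is differentiable in time. We do not revisit their corollary on resampling, and we do not treat time discretisation.

**Conclusion and Future Directions.** The corrective log-weight grows at the rate at which the tilting potential changes along the noiseless flow. This holds whether or not the potential depends on a measure, which is why the mean-field theorem needs no separate analysis of the target. It would be useful to extend the pathwise estimate behind Theorem 3.3 to the discretised sampler.

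## References

Albergo, M. S. and Vanden-Eijnden, E. NETS: A non-equilibrium transport sampler. arXiv:2410.02711, 2024.

Arbel, M., Matthews, A. G. D. G., and Doucet, A. Annealed flow transport Monte Carlo. arXiv:2102.07501, 2021.

Coghi, M., Deuschel, J.-D., Friz, P. K., and Maurelli, M. Pathwise McKean–Vlasov theory with additive noise. *Annals of Applied Probability*, 30, 2020. arXiv:1812.11773.

Dudley, R. M. *Real Analysis and Probability*. Cambridge University Press, 2002.

Hartmann, C., Schütte, C., and Zhang, W. Jarzynski's equality, fluctuation theorems, and variance reduction: Mathematical analysis and numerical algorithms. arXiv:1803.09347, 2018.

He, J., Du, Y., Vargas, F., Wang, Y., Gomes, C. P., Hernández-Lobato, J. M., and Vanden-Eijnden, E. FEAT: Free energy estimators with adaptive transport. arXiv:2504.11516, 2025.

Howard, S. and Nüsken, N. A mean-field framework for inference-time distributional control of diffusion models. arXiv:2608.08770, 2026.

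Hummer, G. and Szabo, A. Free energy reconstruction from nonequilibrium single-molecule pulling experiments. *PNAS*, 98, 2001.

Jarzynski, C. Nonequilibrium equality for free energy differences. *Physical Review Letters*, 78, 1997.

Karatzas, I. and Shreve, S. E. *Brownian Motion and Stochastic Calculus*. Springer, second edition, 1991.

Kunita, H. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

Lazić, P., Liu, L., and Majka, M. B. On propagation of chaos for the Fisher–Rao gradient flow in entropic mean-field optimization. arXiv:2602.15094, 2026.

Le Cavil, A., Oudjane, N., and Russo, F. Particle system algorithm and chaos propagation related to non-conservative McKean type stochastic differential equations. arXiv:1608.00832, 2016.

Neal, R. M. Annealed importance sampling. *Statistics and Computing*, 11, 2001.

Sabour, A., Albergo, M. S., Domingo-Enrich, C., Boffi, N. M., Fidler, S., Kreis, K., and Vanden-Eijnden, E. Test-time scaling of diffusions with flow maps. arXiv:2511.22688, 2025.

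Skreta, M., et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. In *ICML*, 2025.

Tanaka, H. Limit theorems for certain diffusion processes with interaction. In *Stochastic Analysis (Katata/Kyoto, 1982)*. North-Holland, 1984.

Vaikuntanathan, S. and Jarzynski, C. Escorted free energy simulations: Improving convergence by reducing dissipation. *Physical Review Letters*, 100, 2008.

# Appendix

Appendix A credits the sources of the ideas and states the textbook results that we use. Appendix B contains the proofs, in the order of the statements.

## A Background

### A.1 Related Work

**Exactness of Weighted Dynamics.** Hummer and Szabo (2001) proved Jarzynski's identity by showing that the target solves a Feynman–Kac equation. Their argument uses the fact that the generator preserves the instantaneous target, as does Step 3 below. Versions with an added transport field appear in Vaikuntanathan and Jarzynski (2008), Arbel et al. (2021), and Albergo and Vanden-Eijnden (2024). The closest proofs to ours are those of HN and Sabour et al. (2025), compared in Table 1.

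It is also known that such identities reduce to a change of variables when there is no noise; see He et al. (2025, Appendix C.4). Here we use that easy case to prove the noisy, measure-dependent one.

| | HN | Sabour et al. (pointwise) | This work |
|---|---|---|---|
| Equation for the sampler | Itô's formula | Fokker–Planck equation for the joint density of $(X,A)$ | Itô's formula |
| Equation for the target | Differentiate the log-density and the normaliser | Differentiate the normalised density and use the continuity equation | The same formula with $\varepsilon=0$ |

*Table 1: How the two evolution equations are obtained.*

**Particle Limits.** Viewing a particle system as a McKean–Vlasov equation driven by the empirical law of its inputs is an idea of Tanaka (1984), developed by Coghi et al. (2020). Appendix B.3 adapts it to normalised weights and an inexact solver. Le Cavil et al. (2016) and Lazić et al. (2026) prove limits for other weighted systems.

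**Reversed Trajectories.** Appendix B.4 applies the classical method of stochastic characteristics (Kunita, 1990). Hartmann et al. (2018) give a related treatment of Jarzynski's identity and of reversed diffusions.

### A.2 Standard Results

The proof of Theorem 3.1 needs neither of the following facts.

**Bounded Lipschitz Distance.** On a complete separable metric space, let $d_{\mathrm{BL}}(m,m')$ be the supremum of $|m(\phi)-m'(\phi)|$ over 1-Lipschitz functions with $|\phi|\le1$. This metric is complete, is bounded by $2$, and induces weak convergence. Empirical measures of i.i.d. samples converge in it almost surely to their common law (Dudley, 2002, Theorems 11.3.3 and 11.4.1, Corollary 11.5.5). We use it on $\mathbb R^d$ and on $C([0,1],\mathbb R^d)$ with the supremum norm.

**Novikov's Criterion.** Let $\theta$ be progressively measurable. Suppose that $[0,T]$ splits into finitely many intervals $I$ with $\mathbb E\exp(\frac12\int_I|\theta_t|^2\mathrm dt)<\infty$. Then the stochastic exponential of $\int\theta\cdot\mathrm dB$ is a martingale (Karatzas and Shreve, 1991, Corollary 3.5.14).

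## B Proofs

### B.1 Proof of Theorem 3.1

**Assumption B.1.**

1. *(Regularity.) Each $p_t$, $0<t<1$, is positive and $C^1$. The potential $r$ is continuous on $[0,1]\times\mathbb R^d$ and $C^1$ on $(0,1)\times\mathbb R^d$. On the latter set, $\varepsilon$, $b$ and $v^\mu$ are locally bounded.*
2. *(Integrability.) Both $\int_0^1\mathbb E\big[e^{A_t}|g_t^\mu(X_t)|\big]\mathrm dt$ and $\int_0^1p_t\big(e^{r_t}|g_t^{\mu^*}|\big)\mathrm dt$ are finite.*
3. *(Uniqueness.) Equation (5) has at most one solution.*

The second item gives a meaning to the mean weight rates, which are subtracted both in (5) and in the original proof.

**Lemma B.2.** *Let $(X,A)$ be continuous and adapted on $[0,1]$, with $A_0=0$ and*

$$
\mathrm dX_t=v_t(X_t)\,\mathrm dt+\sqrt{2\varepsilon_t}\,\mathrm dB_t,\qquad \mathrm dA_t=g_t(X_t)\,\mathrm dt.
$$

*Suppose that $v$ and $\varepsilon\ge0$ are locally bounded on $(0,1)\times\mathbb R^d$, and that $K=1+\int_0^1e^{A_t}|g_t(X_t)|\,\mathrm dt$ is integrable. Then the weighted law $m$ is weakly continuous, and for $\phi\in C_c^\infty$,*

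$$
\frac{\mathrm d}{\mathrm dt}m_t(\phi)=m_t(v_t\cdot\nabla\phi+\varepsilon_t\Delta\phi)+\operatorname{Cov}_{m_t}(g_t,\phi).
$$

*Proof.* Since $e^{A_t}\le K$, dominated convergence gives weak continuity. For $\phi\in C_c^\infty$ or $\phi=1$, Itô's formula gives

$$
\mathrm d\big(e^{A_t}\phi(X_t)\big)=e^{A_t}\big(v_t\cdot\nabla\phi+\varepsilon_t\Delta\phi+g_t\phi\big)(X_t)\,\mathrm dt+\mathrm dM_t,
$$

with $M$ a local martingale. On a compact subinterval of $(0,1)$, this identity bounds the increments of $M$ by a constant multiple of $K$, so they have mean zero. Take expectations and apply the quotient rule. ∎

*Proof of Theorem 3.1.*

**1) The sampler.** By Lemma B.2, $\mu$ solves (5).

**2) The target.** By (1) and (2), $\mu^*$ is the weighted law of $(Y_t,r_t(Y_t))$. We have $r_0=0$, and the chain rule gives

$$
\mathrm d\big[r_t(Y_t)\big]=(\partial_tr_t+b_t\cdot\nabla r_t)(Y_t)\,\mathrm dt=g_t^{\mu^*}(Y_t)\,\mathrm dt.
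$$

Lemma B.2 therefore applies with drift $b$ and no noise:

$$
\frac{\mathrm d}{\mathrm dt}\mu_t^*(\phi)=\mu_t^*(b_t\cdot\nabla\phi)+\operatorname{Cov}_{\mu_t^*}(g_t^{\mu^*},\phi). \tag{8}
$$

**3) The noise.** By (2), $s_t+\nabla r_t=\nabla\log\mu_t^*$. At $m=\mu^*$, the right-hand sides of (5) and (8) thus differ by

$$
\varepsilon_t\,\mu_t^*\big(\nabla\log\mu_t^*\cdot\nabla\phi+\Delta\phi\big)=\varepsilon_t\int\nabla\cdot(\mu_t^*\nabla\phi)\,\mathrm dx=0.
$$

Hence $\mu^*$ also solves (5), and uniqueness gives $\mu=\mu^*$. ∎

### B.2 Proof of Proposition 3.2

As in HN, we need the chain rule in the measure argument and differentiation under the integral sign.

**Assumption B.3.** *The potential $r$ is $C^1$ for $0<t<1$. For each fixed $(t,x)$, with $\phi=\Phi_t(x,\cdot,\mu_t^*)\in C^1$, we have*

$$
\partial_tr_t(x)=\partial_t\Psi_t(x,\mu_t^*)+\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=t}\mu_\tau^*(\phi). \tag{9}
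$$

*Moreover, $\mathbb E[e^{r_\tau(Y_\tau)}\phi(Y_\tau)]$ and $\mathbb E[e^{r_\tau(Y_\tau)}]$ may be differentiated at $\tau=t$ inside the expectation.*

*Proof of Proposition 3.2.* The quotient of these two expectations is $\mu_\tau^*(\phi)$. Differentiating it along (1) gives (8) for this $\phi$. Writing $\tilde\phi=\phi-\mu_t^*(\phi)=\tilde\Phi_t(x,\cdot,\mu_t^*)$, the right-hand side of (8) equals

$$
\mu_t^*\big(b_t\cdot\nabla\tilde\phi+\tilde\phi\,(\partial_tr_t+b_t\cdot\nabla r_t)\big).
$$

Substituting into (9) gives (6). ∎

### B.3 Proof of Theorem 3.3

**Assumption B.4.** *The base model and the target satisfy Assumptions B.1 and B.3, and (5) in the closed form has at most one solution. The schedule $\varepsilon$ is bounded, $\sup_t|v_t(0,p_0)|<\infty$, and $\delta_N\to0$. For some $L$, we have $|g|\le L$, and both $f=v$ and $f=g$ satisfy*

$$
|f_t(x,m)-f_t(x',m')|\le L\big(|x-x'|+d_{\mathrm{BL}}(m,m')\big).
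$$

These are the conditions of HN, except that we do not need the drift to be bounded.

*Proof of Theorem 3.3.* Constants $C$ depend only on $L$.

**1) Stability.** Given a continuous path $\xi$ and a continuous curve of measures $m$, solve the deterministic equations

$$
x_t=\xi_t+\int_0^tv_\tau(x_\tau,m_\tau)\,\mathrm d\tau,\qquad a_t=\int_0^tg_\tau(x_\tau,m_\tau)\,\mathrm d\tau.
$$

Let $\Gamma^\rho(m)$ be the weighted law of $(x,a)$ when $\xi$ has law $\rho$. For two inputs $(\xi,m)$ and $(\xi',m')$, Grönwall's inequality gives

$$
|x_t-x_t'|+|a_t-a_t'|\le C\Big(\|\xi-\xi'\|_\infty+\int_0^td_{\mathrm{BL}}(m_\tau,m_\tau')\,\mathrm d\tau\Big).
$$

Let $\phi$ be 1-Lipschitz with $|\phi|\le1$. Since $|a_t|\le L$, the quantity $e^{a_t}\phi(x_t)$ is bounded by $e^L$ and obeys the same difference estimate with a larger $C$. The normalising denominators are at least $e^{-L}$. Consequently,

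$$
d_{\mathrm{BL}}\big(\Gamma^\rho(m)_t,\Gamma^{\rho'}(m')_t\big)\le C\Big(d_{\mathrm{BL}}(\rho,\rho')+\int_0^td_{\mathrm{BL}}(m_\tau,m_\tau')\,\mathrm d\tau\Big). \tag{10}
$$

In particular, the $k$-th iterate of $\Gamma^\pi$ has Lipschitz constant at most $C^k/k!$ on the complete space $C([0,1],\mathcal P(\mathbb R^d))$. So $\Gamma^\pi$ has a fixed point, and the corresponding pair $(x,a)$ solves (4). Its drift is locally bounded and its weight rate is bounded, so Theorem 3.1 identifies the fixed point:

$$
\Gamma^\pi(\mu^*)=\mu^*.
$$

**2) Solver error.** Fix a realisation of (7) and write $g_t^i=g_t(X_t^i,\hat\mu_t^N)$. Then

$$
\Gamma^{\pi^N}(\hat\mu^N)_t=\sum_i\tilde w_t^i\delta_{X_t^i},\qquad \tilde w_t^i\propto\exp\int_0^tg_\tau^i\,\mathrm d\tau.
$$

Differentiating the two sets of normalised weights and subtracting gives

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}(w^i-\tilde w^i)={}&(w^i-\tilde w^i)\Big(g^i-\sum_jw^jg^j\Big)-\tilde w^i\sum_j(w^j-\tilde w^j)g^j\\
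&+w^i\Big(\eta^i-\sum_jw^j\eta^j\Big).
\end{aligned}
$$

Thus $D_t=\sum_i|w_t^i-\tilde w_t^i|$ satisfies $D_0=0$ and $\dot D_t\le3LD_t+2\sum_iw_t^i|\eta_t^i|$ almost everywhere. It follows that $\mathbb E\sup_tD_t\le2e^{3L}\delta_N$.

**3) Conclusion.** By the triangle inequality and (10),

$$
\begin{aligned}
d_{\mathrm{BL}}(\hat\mu_t^N,\mu_t^*)&\le D_t+d_{\mathrm{BL}}\big(\Gamma^{\pi^N}(\hat\mu^N)_t,\Gamma^\pi(\mu^*)_t\big)\\
&\le D_t+C\,d_{\mathrm{BL}}(\pi^N,\pi)+C\int_0^td_{\mathrm{BL}}(\hat\mu_\tau^N,\mu_\tau^*)\,\mathrm d\tau.
\end{aligned}
$$

Applying Grönwall's inequality and taking expectations gives the stated bound. Finally, $\mathbb E\,d_{\mathrm{BL}}(\pi^N,\pi)\to0$ by Appendix A.2 and bounded convergence. ∎

### B.4 Proof of Proposition 3.4

*Proof.* Fix a tame curve $m$, and put $q_t=e^{\Psi_t(\cdot,m_t)}p_t$, $v=v^m$ and $g=g^m$. The drift $v=b+\varepsilon\nabla\log q$ is $C^1$ in space with linear growth, so (4) with these prescribed coefficients has a unique solution. We show that its weighted law is proportional to $q_t$. Taking $m=\mu^*$ then gives (a), and taking $m=\mu$ gives (b).

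By (1), $\partial_tp+\nabla\cdot(bp)=0$. Since $vq=bq+\varepsilon\nabla q$, the product rule yields

$$
\partial_tq+\nabla\cdot(vq)-\varepsilon\Delta q=gq. \tag{11}
$$

Fix $T\le1$ and $y\in\mathbb R^d$. Let $W_t=\int_0^t\sqrt{2\varepsilon_\tau}\,\mathrm dB_\tau$. For each realisation of $W$, the path $X-W$ solves an ordinary differential equation. Hence $X_0\mapsto X_T$ is a $C^1$ diffeomorphism of $\mathbb R^d$, with Jacobian $\exp\int_0^T\nabla\cdot v_t(X_t)\,\mathrm dt$ by Liouville's formula. The trajectory ending at $y$, read backwards, satisfies

$$
\mathrm dU_t=-v_{T-t}(U_t)\,\mathrm dt+\sqrt{2\varepsilon_{T-t}}\,\mathrm d\tilde B_t,\qquad U_0=y,
$$

where $\tilde B_t=B_{T-t}-B_T$ is a Brownian motion. Set

$$
M_t^y=q_{T-t}(U_t)\exp\int_0^t(g-\nabla\cdot v)_{T-\tau}(U_\tau)\,\mathrm d\tau.
$$

Since $q_0=p_0$, changing variables from $X_0$ to $y=X_T$ gives, for measurable $\phi\ge0$,

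$$
\mathbb E[e^{A_T}\phi(X_T)]=\int\phi(y)\,\mathbb E[M_T^y]\,\mathrm dy. \tag{12}
$$

By Itô's formula and (11),

$$
\mathrm dM_t^y=M_t^y\,\theta_t\cdot\mathrm d\tilde B_t,\qquad \theta_t=\sqrt{2\varepsilon_{T-t}}\,\nabla\log q_{T-t}(U_t).
$$

Linear growth and Grönwall's inequality give $|\theta_t|\le C(1+|y|+\|W\|_\infty)$. As $\|W\|_\infty$ has Gaussian tails, Novikov's condition holds on all sufficiently short intervals. Therefore $\mathbb E[M_T^y]=M_0^y=q_T(y)$, and (12) proves the claim. ∎
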